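# The Cost of a Diagonal or Sparse Gain Matrix in Stochastic Approximation for Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The stochastic approximation (SA) algorithm of Gu and Li (1998) computes the maximum likelihood estimate (MLE) from incomplete data with a gain matrix that estimates the inverse information. We ask how many more simulation steps are needed when the gain must be diagonal, or may couple only those parameters which are adjacent in a given graph. The Monte Carlo error of each parameter is measured in units of its standard error, and the worst case is taken over all problems with a given bound on the fraction of missing information. For gains asymptotic to $C/k$, with the best symmetric positive definite $C$, we prove that the worst case limiting variance is multiplied by exactly $(1+\sqrt\vartheta)^2/4$, where $\vartheta$ is the Lovász number of the graph. No condition number enters. For a diagonal gain, $\vartheta$ is the dimension $d$. In a normal model, where the recursion is linear, we also treat arbitrary nonrandom positive semidefinite gains. If accuracy is required at every late iteration, no diagonal sequence improves the worst case factor. If the number of iterations is fixed in advance, the best factor is of exact order $\log d$ for every graph with at most $d^{2-\epsilon}$ edges, $\epsilon>0$ being fixed.

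AMS 2020 subject classification: Primary 62L20; secondary 62F10, 05C50.

Keywords: Gain matrix, Incomplete data, Lovász number, Maximum likelihood, Stochastic approximation.

## 1 Introduction.

The procedure of Robbins and Monro (1951) can locate the MLE in incomplete data problems whose likelihood cannot be evaluated. In the algorithm of Gu and Li (1998), the missing data are simulated at the current estimate, and the estimate is moved along the complete data score multiplied by a gain matrix. The efficient gain is the inverse information matrix divided by the iteration number (Wei, 1987; Leluc and Portier, 2023). In their closing discussion, Gu and Li suggest a diagonal matrix of variance estimates instead, so that no matrix has to be inverted at each iteration. They do not analyze this variation.

Existing results suggest that such a simplification can be arbitrarily expensive. Toulis and Airoldi (2017) quantify the loss of efficiency for a scalar gain. Ge *et al.* (2019) show for least squares that scalar gains can lose a factor of order $\kappa/\log\kappa$ infinitely often, where $\kappa$ is the condition number. They also show that geometrically decreasing gains lose at most a factor of order $\log\kappa$ when the number of iterations is known. Pan *et al.* (2022) refine the latter bound in terms of the spectrum. Vary *et al.* (2026) show that a poor matrix gain can cost a factor equal to the condition number of the preconditioned Hessian. The last three papers measure error through the objective function. An MLE, however, is usually reported as a list of estimates with standard errors, and what is required is that each Monte Carlo error be small beside the corresponding standard error.

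In this paper, we determine the cost of a diagonal or sparse gain under that requirement. The cost is bounded independently of the condition number. For gains asymptotic to $C/k$, its worst case value is an explicit function of the Lovász (1979) number of the sparsity pattern. The bound is attained by multiplying the inverse information entrywise by a fixed matrix, a device known in spatial statistics as tapering (Furrer *et al.*, 2006). The role of the Lovász number in dominating a matrix by a sparse one is known in operator theory; see Proposition 4.4 of Araiza *et al.* (2022). To our knowledge it has not been connected with statistical efficiency. For the linear recursion we also prove lower bounds over all nonrandom positive semidefinite gain sequences with the prescribed pattern, including those which change the preconditioner at every iteration.

Section 2 reviews the SA algorithm and defines the measure of precision. Section 3 gives the tapered gain and its minimax property. Section 4 treats general gain sequences. In section 5 we examine the variations proposed by Gu and Li, and section 6 discusses the limits of the results. The theorems are proved in the appendix.

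## 2 The SA Algorithm and its Precision

Let $f(x|\psi)$, $\psi\in\mathbb R^d$, be the complete data density, and $p(x|y,\psi)$ the conditional density given the observed data $y$. Let $l(\psi)$ be the observed log-likelihood and $\psi_0$ the MLE, which is regarded as a constant. At the $k$th iteration the algorithm draws $X^k$ from $p(x|y,\psi_k)$ and sets

$$\psi_{k+1}=\psi_k+\Gamma_kS_k,\qquad S_k=\frac{\partial}{\partial\psi}\log f(X^k|\psi)\Big|_{\psi=\psi_k}. \tag{1}$$

One such draw is a simulation step. The conditional mean of $S_k$ is the gradient of $l$ at $\psi_k$.

Let $\mathcal I$ be the observed information at $\psi_0$, assumed positive definite, and put $R=\mathcal I^{-1}$. Thus $R_{ii}$ is the squared standard error of the $i$th parameter. Let $\Sigma$ be the missing information, that is, the covariance matrix of $S_k$ when $\psi_k=\psi_0$. We write $\preceq$ for the positive semidefinite order, $I$ for the identity, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1'$.

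The following limit theorem is classical (see Fabian, 1968). Suppose that, near $\psi_0$, $l$ is twice continuously differentiable and $S_k$ has a continuous conditional covariance and bounded third moments. Suppose also that $\Gamma_k$ is determined by the earlier draws, and that almost surely $\psi_k\to\psi_0$ and $k\Gamma_k\to C$, a constant symmetric matrix with $2C\succ R$. Then $k^{1/2}(\psi_k-\psi_0)$ is asymptotically $N(0,U)$, where

$$(C\mathcal I-\tfrac12I)U+U(\mathcal IC-\tfrac12I)=C\Sigma C. \tag{2}$$

We call a symmetric $C$ *admissible* if $2C\succ R$. Without this condition the rate $k^{-1/2}$ is in general lost. Our results for convergent gains are statements about the solution $U$ of (2).

**Assumption 1.** $\Sigma\preceq\rho\,\mathcal I$ for a given $\rho>0$. Equivalently, the largest fraction of missing information is at most $\rho/(1+\rho)$.

With $A=C\mathcal I-\frac12I$ we have $U=\int_0^\infty e^{-tA}C\Sigma Ce^{-tA'}dt$, which increases with $\Sigma$. Moreover $AC=\frac12C\mathcal I(2C-R)$, so $C(2C-R)^{-1}C$ solves (2) when $\Sigma=\mathcal I$. Under Assumption 1, therefore,

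$$U\preceq\rho\,C(2C-R)^{-1}C,\qquad\text{with equality if }\Sigma=\rho\,\mathcal I. \tag{3}$$

We measure precision by $\max_iU_{ii}/R_{ii}$. For small $c$, about $c^{-2}\max_iU_{ii}/R_{ii}$ simulation steps reduce every Monte Carlo standard deviation to $c$ standard errors. The efficient gain $C=R$ gives $U=R\Sigma R$, so its worst case value under Assumption 1 is $\rho$.

To study general gain sequences we use a normal model. Let $X\sim N(\psi,(\mathcal I+\Sigma)^{-1})$, and let $y$ be $X$ plus independent centered normal noise with covariance $R-(\mathcal I+\Sigma)^{-1}$. Then $\psi_0=y$, and $S_k$ is conditionally $N(\mathcal I(\psi_0-\psi_k),\Sigma)$. Suppose that the gains are nonrandom and symmetric, and that the starting value has mean square error matrix $\rho V_1\succ0$. Define

$$V_{k+1}=(I-\Gamma_k\mathcal I)V_k(I-\mathcal I\Gamma_k)+\Gamma_k\mathcal I\Gamma_k. \tag{4}$$

Under Assumption 1 the mean square error matrix of $\psi_k$ is at most $\rho V_k$, again with equality if $\Sigma=\rho\,\mathcal I$.

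## 3 Stochastic Approximation with a Sparse Gain

### 3.1 The Lovász Number and Motivation of the Gain

Let $G$ be a graph on $\{1,\dots,d\}$. Let $\mathcal S_G$ be the space of symmetric matrices whose $(i,j)$ entry is zero whenever $i$ and $j$ are distinct and not adjacent. The empty graph gives the diagonal matrices. The Lovász number of $G$ is

$$\vartheta=\min\{t:\ \text{some }T\in\mathcal S_G\text{ has }T\succeq J\text{ and }T_{ii}=t\text{ for all }i\}. \tag{5}$$

This is the characterization in Theorem 3 of Lovász (1979), applied to the matrix $tI+J-T$. The number $\vartheta$ lies between the independence number of $G$ and the least number of cliques covering its vertices.

Fix a matrix $T$ attaining (5), and let $\circ$ denote the entrywise product. By the Schur product theorem, $(T-J)\circ R\succeq0$. Hence $H=T\circ R$ satisfies

$$H\in\mathcal S_G,\qquad H\succeq R,\qquad H_{ii}=\vartheta R_{ii}. \tag{6}$$

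An admissible gain has to dominate $R/2$, while large diagonal entries add noise to the individual parameters. Relation (6) shows that $H$ achieves the domination with diagonal entries under control.

### 3.2 The Tapered Gain and its Minimax Property

**The SA Algorithm with a Tapered Gain:**

a) Choose a starting value $\psi_1$ and a matrix $T$ attaining (5);

b) For $k=1,2,\dots$, apply (1) with

$$\Gamma_k=\frac{1+\vartheta^{-1/2}}{2k}\;T\circ\hat R_k, \tag{7}$$

where $\hat R_k$ is a strongly consistent positive definite estimate of $R$ based on the earlier draws.

**Remark 1.** For the empty graph, $T=dI$, and the $i$th gain is $(d+\sqrt d)/(2k)$ times the estimated variance of the $i$th parameter. The estimate $\hat R_k$ need only be refreshed occasionally, for instance when $k$ is a power of two.

Put

$$\Lambda(t)=\tfrac14(1+\sqrt t)^2 .$$

**Theorem 1** *Let $G$ be any graph, with Lovász number $\vartheta$.*

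*(a) For every $\mathcal I$ and $\Sigma$ satisfying Assumption 1, the matrix $C=\frac12(1+\vartheta^{-1/2})\,T\circ R$ belongs to $\mathcal S_G$, is admissible, and gives*

$$U_{ii}\le\rho\,\Lambda(\vartheta)\,R_{ii},\qquad i=1,\dots,d.$$

*(b) If $R=J+\epsilon I$ with $\epsilon>0$, and $\Sigma=\rho\,\mathcal I$, then every admissible $C\in\mathcal S_G$ gives*

$$\max_iU_{ii}/R_{ii}\ge\rho\,\Lambda(\vartheta)/(1+\epsilon).$$

Thus the restriction to $\mathcal S_G$ raises the worst case value from $\rho$ to exactly $\rho\Lambda(\vartheta)$. Table 3.1 lists some patterns. In each of them the independence number equals the clique covering number, and this determines $\vartheta$.

Table 3.1. Worst case factor in the number of simulation steps, $d=100$

| Pattern of the gain | $\vartheta$ | $\Lambda(\vartheta)$ |
|---|---|---|
| Diagonal | 100 | 30.25 |
| Diagonal with one full row and column | 99 | 29.97 |
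| Tridiagonal | 50 | 16.29 |
| Diagonal blocks of size 2 | 50 | 16.29 |
| Diagonal blocks of size 25 | 4 | 2.25 |
| Full | 1 | 1 |

**Remark 2.** Equation (2) with $\Sigma=\mathcal I$ also governs recursive estimation from i.i.d. observations in a correctly specified model, where $R$ is the Cramér–Rao bound. In that setting Theorem 1 gives a diagonal gain whose asymptotic standard deviations all lie within a factor $(1+\sqrt d)/2$ of the bound. The factor cannot be lowered.

**Remark 3.** The guarantee concerns the parameters themselves, and not all their linear combinations. In the example of part (b), (3) gives $U\succeq\rho C/2$. With a diagonal gain, the difference of two parameters then has limiting Monte Carlo variance at least $\rho/2$, while its squared standard error is $2\epsilon$.

## 4 On the Choice of the Gain Sequence

Theorem 1 leaves open whether one can do better by letting $k\Gamma_k$ vary, for example by updating different coordinates at different times. We answer this for the recursion (4). Throughout this section $V_1\succ0$ is arbitrary but fixed. The gains are nonrandom and may depend on $\mathcal I$.

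### 4.1 Accuracy at every late iteration

If the length of the run is not decided beforehand, every late iterate should be accurate.

**Theorem 2** *For every $d$ and $\epsilon>0$ there is an information matrix $\mathcal I$ such that every sequence of diagonal matrices $\Gamma_k\succeq0$ in (4) gives*

$$\limsup_{k\to\infty}\ \max_i\frac{k\,(V_k)_{ii}}{R_{ii}}\ \ge\ \Lambda(d)-\epsilon .$$

When $\Gamma_k=C/k$ with $C$ admissible, $kV_k$ converges to $C(2C-R)^{-1}C$. The gain in Remark 1, with $\hat R_k=R$, is therefore minimax among all nonrandom nonnegative diagonal sequences.

### 4.2 Accuracy at a prescribed iteration

Suppose now that only $\psi_N$ is to be used, so that the gains may depend on $N$. For $g\ge1$ and $\lambda>0$, consider

$$\Gamma_k=\frac{g}{1+q+\dots+q^{k-1}}\;T\circ R,\qquad q=e^{\lambda/N}. \tag{8}$$

These gains decrease at first like $1/k$ and later geometrically, as in the schedules of Ge *et al.* (2019).

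**Theorem 3** *(a) For every graph $G$ and every $\mathcal I$, the gains (8) in (4) give*

$$\limsup_{N\to\infty}\ \max_i\frac{N(V_N)_{ii}}{R_{ii}}\le\frac{\lambda}{1-e^{-\lambda}}\left\{\frac14+\frac1{4(2g-1)}+\frac{g\vartheta e^{-\lambda}}2\right\}. \tag{9}$$

*For $g=1+\log\vartheta$ and $\lambda=g+2\log g$, the right side is at most $\frac14\log\vartheta+\frac12\log(1+\log\vartheta)+2$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, and let $d$ be sufficiently large in terms of $\epsilon$. For every linear space $\mathcal S$ of symmetric $d\times d$ matrices with $\dim\mathcal S\le d^{2-\epsilon}$, there is an $\mathcal I$ for which*

$$\liminf_{N\to\infty}\ \inf\ \frac{N\operatorname{tr}V_N}{\operatorname{tr}R}\ \ge\ c\,\epsilon\log d,$$

*the infimum being over all positive semidefinite $\Gamma_1,\dots,\Gamma_{N-1}\in\mathcal S$.*

The ratio of traces is at most the largest ratio of diagonal entries, and $\vartheta\le d$. Hence the worst case factor has exact order $\log d$ for every graph with at most $d^{2-\epsilon}$ edges, with constants depending on $\epsilon$. Part (b) also covers gains that are diagonal in any other basis fixed in advance, and Toeplitz gains.

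The saving from fixing $N$ can be large. For a diagonal gain with $d=100$, the choice $g=4$, $\lambda=9$ makes (9) less than $2.8$, against $\Lambda(100)=30.25$.

## 5 Application to Some Diagonal Variations of the Algorithm.

### 5.1 Variances as gains.

Gu and Li (1998) propose that the $i$th diagonal element be an estimate of the variance of the $i$th component of $\psi_k$. Since a variance has the units of the gain, we read this as a prescription for $C$. It can be understood in two ways.

If the sampling variance is meant, then $C=\operatorname{diag}(R)$. This is admissible only when the correlation matrix of $R$ has largest eigenvalue less than 2. For $d\ge3$ it fails whenever the estimates have a common correlation of at least $1/(d-1)$. By Theorem 1, multiplication by $(d+\sqrt d)/2$ removes the failure and makes the rule minimax.

If the Monte Carlo variance is meant, the prescription becomes an equation for $C$, because $U$ depends on $C$. When $\Sigma$ is proportional to $\mathcal I$, this equation has a unique solution with an optimality property.

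**Proposition 1** *Let $\Sigma=\rho\,\mathcal I$ and $x>0$. Exactly one admissible diagonal $C$ satisfies $\rho\,C_{ii}=2U_{ii}/(1+x)$ for all $i$, and for this $C$,*

$$U_{ii}\le\rho\,\frac{(1+x)(1+dx)}{4x}\,R_{ii}.$$

*For $x=1$ it minimizes $\det U$ among admissible diagonal gains. For $x=d^{-1/2}$ the bound is the minimax value $\rho\Lambda(d)R_{ii}$.*

*Proof.* By (3) the equations are $2C_{ii}[(2C-R)^{-1}]_{ii}=1+x$. They say that $C$ is a stationary point, among diagonal matrices, of

$$\log\det(2C-R)-(1+x)\log\det C=\log\det(2I-R^{1/2}BR^{1/2})+x\log\det B,$$

where $B=C^{-1}$. The right side is strictly concave on the bounded convex set of diagonal $B$ with $0\prec B\prec2\mathcal I$, and it tends to $-\infty$ at the boundary. There is thus exactly one stationary point, and it is the maximum. For $x=1$ the function equals $-\log\det(U/\rho)$.

Put $A=C^{-1/2}RC^{-1/2}$, and define $K\succ0$ by $2(2I-A)^{-1}=I+xK$. The equations say that $K$ has unit diagonal, so $K\preceq dI$. It follows that

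$$A=2xK(I+xK)^{-1}\succeq\frac{2x}{1+dx}K.$$

Hence $R_{ii}/C_{ii}\ge2x/(1+dx)$, and the bound follows from $U_{ii}=\rho(1+x)C_{ii}/2$. ∎

### 5.2 Two variations with unbounded cost.

In this subsection $\Sigma=\rho\,\mathcal I$. A familiar diagonal choice is $C=c\,\{\operatorname{diag}(\mathcal I)\}^{-1}$. Let $d=3$, and let $R$ have unit diagonal, $R_{12}=r\in(0,1)$ and $R_{13}=R_{23}=0$. Admissibility forces $c>1/\{2(1-r)\}$. Then

$$U_{33}=\frac{\rho\,c^2}{2c-1}>\frac{\rho}{4(1-r)} .$$

The cost is unbounded as $r\to1$, however $c$ is tuned. In contrast, the diagonal gain (7) costs at most $\Lambda(3)<1.87$ in every three-parameter problem.

Gu and Li also mention a version resembling the Gibbs sampler, in which each component is updated from its own independent draw. Updating in sequence changes the linearized recursion only by terms of order $k^{-2}$, so the limiting covariance solves (2) with $\Sigma$ replaced by $\Delta=\operatorname{diag}(\Sigma)$. The difference $U-R\Delta R$ solves the same equation with right side $(C-R)\Delta(C-R)\succeq0$. For every admissible gain, therefore,

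$$U_{ii}/R_{ii}\ge\rho\,R_{ii}\mathcal I_{ii}.$$

For two estimates with correlation $r$, this lower bound is $\rho/(1-r^2)$. The bounded cost in Theorem 1 thus depends on using the same draw for all components.

## 6 Discussion

We have found the worst case cost of a sparse gain when each parameter is judged against its own standard error. For diagonal gains it is $\Lambda(d)$, which is about $d/4$ for large $d$. In the linear recursion it falls to order $\log d$ when the length of the run is fixed in advance.

The results concern the iterates of (1) themselves. Averaging the iterates of a recursion with more slowly decreasing gains attains the covariance $R\Sigma R$ (Polyak and Juditsky, 1992), and such procedures lie outside our lower bounds. The results are also asymptotic in the number of iterations. Although the limits do not involve the condition number, the time needed to approach them may.

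We have not treated nonsymmetric gains, or random gains for which $k\Gamma_k$ does not converge. We do not know whether Theorem 2 extends to other graphs with $\Lambda(\vartheta)$ in place of $\Lambda(d)$, or whether the coefficient $1/4$ in Theorem 3(a) is the best possible.

## Appendix: Proofs of Theorems 1–3

For $g>1/2$, put $x=2g-1$ and $\beta(g)=\frac14+\frac1{4x}$. The function $\beta$ is decreasing, and

$$\frac{g^2}{2g-1}=\frac g2+\beta(g),\qquad \frac{tg}2+\beta(g)=\frac{1+t+tx+1/x}4\ge\Lambda(t), \tag{10}$$

with equality when $x=t^{-1/2}$.

### A.1 Proof of Theorem 1

By (3) we may take $\rho=1$ and $\Sigma=\mathcal I$.

(a) Here $C=gH$ with $2g-1=\vartheta^{-1/2}$, so $C$ lies in $\mathcal S_G$ and is admissible by (6). Apply a congruence that takes $R$ to $I$ and $H$ to a diagonal matrix. The diagonal entries $a$ of the latter satisfy $a\ge1$. The same congruence takes $U$ to the diagonal matrix with entries

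$$\frac{(ga)^2}{2ga-1}=\frac{ga}2+\beta(ga)\le\frac{ga}2+\beta(g).$$

Hence $U\preceq gH/2+\beta(g)R$. By (6) and (10), $U_{ii}\le\Lambda(\vartheta)R_{ii}$.

(b) Let $C\in\mathcal S_G$ be admissible, and put $g=1/(\mathbf 1'C^{-1}\mathbf 1)$. Since $2C\succ R\succeq J$, we have $g>1/2$. The Cauchy–Schwarz inequality gives $C\succeq gJ$. Raising the diagonal entries of $C/g$ to their maximum produces a feasible matrix in (5), so $\max_iC_{ii}\ge g\vartheta$. By the Sherman–Morrison formula,

$$U\succeq C(2C-J)^{-1}C=\tfrac12C+\beta(g)J.$$

Thus $\max_iU_{ii}\ge g\vartheta/2+\beta(g)\ge\Lambda(\vartheta)$, while $R_{ii}=1+\epsilon$. ∎

### A.2 Proof of Theorem 2

Let $Q=I-J/d$ and $M\ge1$. Take

$$\mathcal I=d^{-2}J+MQ,\qquad R=J+Q/M,$$

so that $R_{ii}\le1+1/M$. Suppose that $(V_k)_{ii}\le K/k$ for all $i$ and all large $k$. We shall show that

$$K(1+dM^{-1/2})\ge\Lambda(d). \tag{11}$$

The theorem follows on taking $M$ large.

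Every $V_k$ is positive definite, because $w'V_{k+1}w=0$ implies $\Gamma_kw=0$ and then $w'V_kw=0$. Also $\Gamma_k\mathcal I\Gamma_k\preceq V_{k+1}$, so $\Gamma_k\to0$.

Fix a large $k_0$, and for any sequence $z_k$ write

$$\langle z_k\rangle=\frac1{\log n}\sum_{k=k_0}^nz_k .$$

If $z_k\ge0$ and $\varepsilon_k\to0$, then $\langle\varepsilon_kz_k\rangle=o(1+\langle z_k\rangle)$ as $n\to\infty$. Along a subsequence of $n$, $\langle V_{k+1}\rangle$ converges to some $\bar U\succeq0$. Put $u=\mathbf 1'\bar U\mathbf 1/d^2$. Then

$$K\ge\frac{\operatorname{tr}\bar U}d=u+\frac{\operatorname{tr}(\bar UQ)}d. \tag{12}$$

We pass to further subsequences as needed.

*Step 1: the variance produced by large gains.* Put

$$a_k=\operatorname{tr}(\Gamma_k\mathcal I),\qquad c_k=\operatorname{tr}(V_{k+1}^{-1}\Gamma_k\mathcal I\Gamma_k).$$

By (4) and the concavity of $\log\det$,

$$\log\det V_k+2\log\det(I-\Gamma_k\mathcal I)=\log\det(V_{k+1}-\Gamma_k\mathcal I\Gamma_k)\le\log\det V_{k+1}-c_k.$$

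The eigenvalues of $\Gamma_k\mathcal I$ are nonnegative and tend to zero, so $-\log\det(I-\Gamma_k\mathcal I)=(1+o(1))a_k$. Since $\log\det V_k$ is bounded above, summation gives

$$\langle c_k\rangle\le2\langle a_k\rangle+o(1+\langle a_k\rangle).$$

By the Cauchy–Schwarz inequality, $a_k^2\le c_k\operatorname{tr}(V_{k+1}\mathcal I)$, and hence $\langle a_k\rangle^2\le\langle c_k\rangle\operatorname{tr}(\langle V_{k+1}\rangle\mathcal I)$. It follows that $\langle a_k\rangle$ is bounded. We may therefore assume that $\langle\Gamma_k\rangle$ converges to a diagonal $\bar C\succeq0$, and then $\operatorname{tr}(\bar C\mathcal I)\le2\operatorname{tr}(\bar U\mathcal I)$.

Now $\operatorname{tr}(\bar C\mathcal I)\ge M(1-1/d)\operatorname{tr}\bar C$ and $\operatorname{tr}(\bar U\mathcal I)=u+M\operatorname{tr}(\bar UQ)$, where $u\le K$. Therefore

$$\operatorname{tr}(\bar UQ)\ge\frac{d-1}{2d}\operatorname{tr}\bar C-\frac KM. \tag{13}$$

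*Step 2: the gain needed in the direction $\mathbf 1$.* Let $s_k=\min\{w'V_kw:\mathbf 1'w=1\}$. For large $k$,

$$0<s_k\le\mathbf 1'V_k\mathbf 1/d^2\le K/k.$$

Let $w_k$ attain $s_{k+1}$, and write $\Gamma_kw_k=g_k\mathbf 1+\eta_k$ with $\mathbf 1'\eta_k=0$. Since $\mathbf 1'(I-\mathcal I\Gamma_k)w_k=1-g_k$, (4) gives

$$s_{k+1}\ge(1-g_k)^2s_k+g_k^2+M|\eta_k|^2 .$$

In particular $g_k\to0$. Put $b_k=(g_k^2+M|\eta_k|^2)/s_{k+1}$, so that $(1-b_k)s_{k+1}\ge(1-g_k)^2s_k$. Take logarithms, and use $\log(1-g)\ge-g-g^2$ for $|g|\le1/2$. This gives

$$b_k\le2g_k+2g_k^2+\log s_{k+1}-\log s_k .$$

Here $g_k^2\le s_{k+1}b_k=o(1)\,b_k$ and $\log s_{n+1}\le\log K-\log n$. Hence

$$\langle b_k\rangle\le2\langle g_k\rangle-1+o(1+\langle b_k\rangle).$$

By the Cauchy–Schwarz inequality, $\langle|g_k|\rangle^2$ and $M\langle|\eta_k|\rangle^2$ are both at most $\langle b_k\rangle(u+o(1))$. So $\langle b_k\rangle$, $\langle g_k\rangle$ and $\langle|\eta_k|\rangle$ are bounded, and we may assume that they converge to $\bar b$, $\bar g$ and $\bar\eta$. The limits satisfy

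$$0\le\bar b\le2\bar g-1,\qquad\bar g^2\le\bar bu,\qquad M\bar\eta^2\le\bar bu .$$

The first two relations force $\bar b>0$ and $\bar g>1/2$. They also give $\bar b\le2(\bar bK)^{1/2}$, that is, $\bar b\le4K$. Consequently

$$u\ge\frac{\bar g^2}{2\bar g-1},\qquad\bar\eta\le2KM^{-1/2}. \tag{14}$$

*Step 3: comparison of $\bar g$ with $\bar C$.* Suppose that $g_k>|\eta_k|$. Every component of $\Gamma_kw_k$ is then at least $g_k-|\eta_k|>0$. As $\Gamma_k$ is diagonal and nonnegative, its diagonal entries are positive, and

$$1=\mathbf 1'w_k\ge(g_k-|\eta_k|)\operatorname{tr}\Gamma_k^{-1}\ge(g_k-|\eta_k|)\,d^2/\operatorname{tr}\Gamma_k .$$

Thus $\operatorname{tr}\Gamma_k\ge d^2(g_k-|\eta_k|)$. This also holds trivially when $g_k\le|\eta_k|$. Hence $\operatorname{tr}\bar C\ge d^2(\bar g-\bar\eta)$.

Substituting this bound, (13) and (14) into (12), and then using (10), we obtain

$$K\ge\frac{\bar g^2}{2\bar g-1}+\frac{(d-1)\bar g}2-\frac{(d-1)K}{\sqrt M}-\frac K{dM}\ge\Lambda(d)-\frac{dK}{\sqrt M}.$$

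This is (11). ∎

### A.3 Proof of Theorem 3(a)

The recursion (4) is monotone in $V_1$, so we may take $V_1$ to be a multiple of $R$. Write $[k]=1+q+\dots+q^{k-1}$. After the congruence used in A.1, (4) splits into the scalar recursions

$$v_{k+1}=(1-b/[k])^2v_k+b^2/[k]^2,\qquad b=ga\ge g\ge1.$$

Put $z_k=[k]v_k$. We have $[k+1]/[k]\le q(1+1/[k])$. For $k\ge b$ we also have $0\le(1+1/[k])(1-b/[k])\le1$, and so

$$z_{k+1}\le q\{(1-b/[k])z_k+2b^2/[k]\}\le q\max(z_k,2b).$$

Since $q^N=e^\lambda$ and $[k]\ge k$, the numbers $kv_k$, $k\le N$, are bounded uniformly in $N$.

Define

$$\gamma(t)=\frac{\lambda}{e^{\lambda t}-1},\qquad x(t)=\exp\Big(-\int_t^1\gamma(s)\,ds\Big)=\frac{1-e^{-\lambda t}}{1-e^{-\lambda}}.$$

For fixed $\delta>0$, $N/[k]-\gamma(k/N)\to0$ uniformly over $\delta N\le k\le N$. Solve the recursion from $k=\lceil\delta N\rceil$ and pass to the limit in the Riemann sums. This gives

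$$Nv_N=Nv_{\lceil\delta N\rceil}\,x(\delta)^{2b}+b^2\int_\delta^1\gamma(t)^2x(t)^{2b}\,dt+o(1).$$

The first term is $O(\delta^{2b-1})$ uniformly in $N$. Let $\delta\to0$, and use $dx=\gamma x\,dt$ and $\gamma=\lambda/\{(1-e^{-\lambda})x\}-\lambda$. We find

$$\lim_{N\to\infty} Nv_N=\frac{\lambda b^2}{(1-e^{-\lambda})(2b-1)}-\frac{\lambda b}2=\frac{\lambda}{1-e^{-\lambda}}\left\{\beta(b)+\frac{be^{-\lambda}}2\right\}.$$

Since $\beta(b)\le\beta(g)$, undoing the congruence gives

$$\lim_{N\to\infty} NV_N\preceq\frac{\lambda}{1-e^{-\lambda}}\left\{\beta(g)R+\frac{ge^{-\lambda}}2H\right\},$$

and (9) follows from (6).

For the stated $g$ and $\lambda$, the expression in braces in (9) is at most $\frac14+\frac1{4g}+\frac1{2eg}\le\frac14+\frac1{2g}$. Also $\lambda/(1-e^{-\lambda})\le\lambda+1\le3g$. So (9) is at most $(\lambda+1)/4+3/2$, which is the stated bound. ∎

### A.4 Proof of Theorem 3(b)

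We construct a covariance matrix with $L$ separated scales, in such a way that any one gain from $\mathcal S$ makes progress on only a bounded number of them. Put

$$L=\lfloor(\epsilon/8)\log_2d\rfloor,\qquad d_0=\lceil d^{1-\epsilon/4}\rceil,\qquad d_j=2^jd_0\quad(1\le j\le L).$$

Then $d_1+\dots+d_L\le4d^{1-\epsilon/8}$. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

**Lemma 1** *Let $\epsilon$ and $\mathcal S$ be as in Theorem 3(b), with $d$ sufficiently large in terms of $\epsilon$. There are $d\times d_j$ matrices $F_j$ such that, with $R=I+\sum_jF_jF_j'$,*

*(i) $d/2\le\|F_j\|_2^2\le2d$, $\ \|F_j\|^2\le4d/d_j$ and $\operatorname{tr}(F_j'RF_j)\le9d^2/d_j$ for every $j$;*

*(ii) for every positive semidefinite $D\in\mathcal S$, the numbers $u_j=1-\operatorname{tr}\{F_j'(R+D)^{-1}F_j\}/d_j$ lie in $[0,1]$ and satisfy*

$$\sum_{j=1}^L\sqrt{u_j(1-u_j)}\le7.$$

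*Proof.* Let the $F_j$ be independent, with independent $N(0,1/d_j)$ entries, and put $F=(F_1,\dots,F_L)$. We show that (i) and (ii) hold with probability tending to one as $d\to\infty$, uniformly in $\mathcal S$.

The bounds on $\|F_j\|_2$ follow from Chebyshev's inequality. The bound on $\|F_j\|$ follows from the inequality

$$\Pr\{\sqrt{d_j}\,\|F_j\|>\sqrt d+\sqrt{d_j}+t\}\le e^{-t^2/2}$$

(Davidson and Szarek, 2001), with $t=\sqrt d/2$. For $i\ne j$ we have $\mathrm E\|F_i'F_j\|_2^2=d$. By Markov's inequality, the sum of $\|F_i'F_j\|_2^2$ over all such pairs is at most $L^3d$ with probability at least $1-1/L$. On these events,

$$\operatorname{tr}(F_j'RF_j)\le2d+8d^2/d_j+L^3d\le9d^2/d_j$$

for large $d$. This proves (i).

For (ii), put $W=(I+D)^{-1}$, so that $0\prec W\preceq I$. By the Woodbury identity,

$$I-F'(R+D)^{-1}F=P,\qquad\text{where }P=(I+F'WF)^{-1}.$$

Thus $u_j$ is the average of the diagonal entries of $P$ in the $j$th block, and it lies in $[0,1]$.

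*The mean of $u_j$ for fixed $D$.* We use the usual leave-one-out argument (see, for example, Silverstein and Bai, 1995). Let $f$ be a column of $F_j$, and put

$$A=(R+D)^{-1},\qquad A_-=(R+D-ff')^{-1},\qquad m=\mathrm E\operatorname{tr}A.$$

The diagonal entry of $P$ belonging to $f$ is $1/(1+f'A_-f)$, and $A_-$ is independent of $f$. We have $0\preceq A\preceq A_-\preceq I$, and $A_--A$ has rank at most one. So $0\le\operatorname{tr}A_--\operatorname{tr}A\le1$. Replacing one column of $F$ therefore changes $\operatorname{tr}A$ by at most one, and the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}A)\le d$.

Given $A_-$, the variable $f'A_-f$ has mean $\operatorname{tr}A_-/d_j$ and variance at most $2d/d_j^2$. Hence $\mathrm E|f'A_-f-m/d_j|\le4\sqrt d/d_0$, and

$$\Big|\mathrm Eu_j-\frac{d_j}{d_j+m}\Big|\le4d^{-1/4}. \tag{15}$$

*Concentration for fixed $D$.* Let $E_j$ be the coordinate projection on the $j$th block. The derivative of $u_j$ with respect to $F$, in the direction $\dot F$, is

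$$-2d_j^{-1}\operatorname{tr}(E_jPF'W\dot FP).$$

Since $\|P\|\le1$ and $\|PF'W^{1/2}\|\le1/2$, its absolute value is at most $d_j^{-1/2}\|\dot F\|_2$. As a function of the standardized entries of $F$, $u_j$ is therefore Lipschitz with constant $1/d_0$. Put $\delta=d^{-\epsilon/8}$. The Gaussian concentration inequality (Boucheron *et al.*, 2013, Theorem 5.6) gives

$$\Pr\{|u_j-\mathrm Eu_j|>\delta\}\le2\exp(-\delta^2d_0^2/2)\le2\exp(-d^{2-3\epsilon/4}/2). \tag{16}$$

*Uniformity in $D$.* For $r\ge s\ge2$, any $r$ real polynomials of degree at most $d$ in $s$ variables have at most $(50dr/s)^s$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Parametrize $\mathcal S$ linearly by $s=\lfloor d^{2-\epsilon}\rfloor$ variables, and apply this bound to the polynomials

$$\{\operatorname{adj}(I+D)\}_{ab}-t\det(I+D),\qquad 1\le a,b\le d,\quad t\in d^{-4}\mathbb Z\cap[-1,1].$$

There are at most $3d^6$ of them, so for large $d$ there are at most $d^{8s}$ sign patterns. For each pattern attained by a positive semidefinite $D\in\mathcal S$, choose one such matrix as a nonrandom representative. By (16) and a union bound, with probability tending to one we have $|u_j-\mathrm Eu_j|\le\delta$ for all $j$ and all representatives.

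Since $\det(I+D)>0$, two positive semidefinite matrices with the same sign pattern give matrices $W$ whose entries differ by at most $d^{-4}$. On the event in (i), their values of $u_j$ differ by at most $\|F\|^2d^{-3}\le2Ld^{-2}\le\delta$.

Together with (15), this shows that for every positive semidefinite $D\in\mathcal S$ there is an $m>0$ such that $|u_j-d_j/(d_j+m)|\le3\delta$ for all $j$. Consequently, for large $d$,

$$\sum_j\sqrt{u_j(1-u_j)}\le\sum_j\min\Big(\sqrt{d_j/m},\sqrt{m/d_j}\Big)+L\sqrt{3\delta}\le\frac2{1-2^{-1/2}}+L\sqrt{3\delta}\le7 .\qquad∎$$

Take $R$ from Lemma 1, and let $\mathcal I=R^{-1}$. From now on $d$ is fixed. It suffices to consider a sequence of values $N\to\infty$, with gains for each, along which $N\operatorname{tr}V_N$ is bounded. In particular $V_N\to0$.

Define

$$\Phi_N=I,\qquad\Phi_k=\Phi_{k+1}(I-\Gamma_k\mathcal I),\qquad Y_k=\Phi_{k+1}\Gamma_k,\qquad\sigma_k=d^{-1/2}\|Y_k\mathcal I^{1/2}\|_2 .$$

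Then $\Phi_{k+1}-\Phi_k=Y_k\mathcal I$, and (4) gives

$$V_N=\Phi_1V_1\Phi_1'+\sum_{k<N}Y_k\mathcal IY_k'.$$

It follows that $\Phi_1\to0$. By the Cauchy–Schwarz inequality it also follows that

$$N\operatorname{tr}V_N\ge d\Big(\sum_{k<N}\sigma_k\Big)^2. \tag{17}$$

Next,

$$\Phi_kR\Phi_k'=\Phi_{k+1}(R-2\Gamma_k)\Phi_{k+1}'+Y_k\mathcal IY_k' .$$

Since $\Gamma_k\succeq0$, iteration of this identity gives $\Phi_kR\Phi_k'\preceq R+V_N$. For large $N$, therefore, $\Phi_kR\Phi_k'\preceq2R$ for all $k\le N$.

Progress on the $j$th scale is measured by $h_j(k)=\operatorname{tr}(F_j'\Phi_kF_j)/d$. We have $h_j(1)\to0$, and $h_j(N)\ge1/2$ by Lemma 1(i). We claim that

$$\sum_{j=1}^L\{h_j(k+1)^2-h_j(k)^2\}\le686\,\sigma_k. \tag{18}$$

If $\sigma_k=0$, then $\Phi_{k+1}=\Phi_k$ and (18) is trivial. Otherwise put

$$D=\Gamma_k/\sigma_k,\qquad A=(R+D)^{-1},\qquad Z=\Phi_{k+1}(R+D)=\Phi_{k+1}R+Y_k/\sigma_k,$$

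and let $u_j$ be the numbers attached to $D$ in Lemma 1(ii). Then

$$\Phi_{k+1}=ZA,\qquad\Phi_{k+1}-\Phi_k=\sigma_kZ(\mathcal I-A). \tag{19}$$

By Lemma 1(i),

$$\|F_j'Z\mathcal I^{1/2}\|_2\le\{2\operatorname{tr}(F_j'RF_j)\}^{1/2}+\|F_j\|\sqrt d\le7d/\sqrt{d_j}.$$

If $0\preceq B\preceq\mathcal I$, then $BRB\preceq B$. We apply this to $B=A$ and to $B=\mathcal I-A$. Since $F_jF_j'\preceq R$ implies $F_j'\mathcal IF_j\preceq I$, we obtain

$$\|R^{1/2}AF_j\|_2^2\le d_j(1-u_j),\qquad\|R^{1/2}(\mathcal I-A)F_j\|_2^2\le d_ju_j .$$

Insert $\mathcal I^{1/2}R^{1/2}=I$ after $Z$ in (19). The Cauchy–Schwarz inequality for the trace then gives

$$|h_j(k+1)|\le7\sqrt{1-u_j},\qquad|h_j(k+1)-h_j(k)|\le7\sigma_k\sqrt{u_j}.$$

Since $a^2-b^2\le2a(a-b)$ for all real $a$ and $b$, (18) follows from Lemma 1(ii).

Summing (18) over $k$ gives $686\sum_k\sigma_k\ge L/4-o(1)$. Lemma 1(i) gives $\operatorname{tr}R\le3Ld$. By (17),

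$$\liminf_{N\to\infty}\frac{N\operatorname{tr}V_N}{\operatorname{tr}R}\ge\frac{L}{3\cdot2744^2}.$$

Finally, $L\ge(\epsilon/8)\log d$ for large $d$. ∎

## REFERENCES

Araiza, R., Griffin, C. and Sinclair, T. (2022). An index for inclusions of operator systems. arXiv:2203.05710.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford: Oxford University Press.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317-366. Amsterdam: North-Holland.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39, 1327-1332.

Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, 15, 502-523.

Ge, R., Kakade, S. M., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *Advances in Neural Information Processing Systems*, 32.

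Gu, M. G. and Li, S. (1998). A stochastic approximation algorithm for maximum-likelihood estimation with incomplete data. *Canadian Journal of Statistics*, 26, 567-582.

Leluc, R. and Portier, F. (2023). Asymptotic analysis of conditioned stochastic gradient descent. *Transactions on Machine Learning Research*.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1-7.

Matoušek, J. (2002). *Lectures on Discrete Geometry*, New York: Springer-Verlag.

Pan, R., Ye, H. and Zhang, T. (2022). Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *International Conference on Learning Representations*.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838-855.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 400-407.

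Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 175-192.

Toulis, P. and Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *The Annals of Statistics*, 45, 1694-1727.

Vary, S., Farghly, T., Kuzborskij, I. and Rebeschini, P. (2026). On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.

Wei, C. Z. (1987). Multivariate adaptive stochastic approximation. *The Annals of Statistics*, 15, 1115-1130.
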